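# Ordinal Policies for Budgeted Search Advertising Have Optimal Ratio 1/2 + Θ((C/K)^{2/3})

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pandey and Olston handle advertisements of unknown quality by running one bandit learner per query phrase and removing advertisers whose budgets are spent. This earns half of the optimal revenue, less a term for the learners' mistakes. The learners are asked only which advertisements are better, never by how much. We ask whether better budget management can get more than one half out of the same information.

Call a policy *ordinal* if, when it serves a query, it sees the budgets, the bids, all past clicks and the true ranking of the candidates by expected revenue, but not their click-through rates or the identity of the phrase. With at most $K$ candidates and $C$ slots per query, and adversarial arrivals, we show that the best asymptotic competitive ratio of a randomized ordinal policy is $1/2+\Theta((C/K)^{2/3})$. The impossibility result holds for unit bids and arbitrarily large equal budgets. So as $K/C$ grows, one half is optimal for ordinal policies, although $1-1/e$ is attainable with numerical click-through rates.

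## 1 Introduction

A search engine that is paid per click has two jobs. It must find out which advertisements users like, and it must ration the advertisers' budgets over queries that it has not yet seen. The BPOL framework of Pandey and Olston [13] keeps these jobs apart. Each query phrase has its own copy of a bandit policy POL, and a thin budget layer tells the copies which advertisements are still available. BPOL earns at least $opt/2-O(f(N))$ on $N$ queries, where $f$ bounds the number of mistakes made by POL.

This budget layer does nothing until a budget runs out, so it looks easy to improve. It could withhold heavily spent advertisers from some queries, randomize, or adapt to the spending it observes. In this paper we determine how much such measures can gain.

### 1.1 The Ordinal Advertisement Problem

A *market* consists of $m$ advertisers and finitely many query phrases. Each phrase has at most $K$ ads, all from different advertisers. Each ad has a bid of at most $r_{max}$ and a click-through rate (CTR). Their product is the *value* of the ad.

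Advertiser $i$ has a budget $d_i\in(0,\infty]$. A sequence of $N$ queries, fixed in advance, arrives online. For each query the policy displays at most $C\le K$ ads. A displayed ad is clicked independently with probability equal to its CTR. A click earns the bid or the advertiser's remaining budget, whichever is smaller.

We write $alg$ for the expected revenue of a policy. As in [13], $opt$ is the expected revenue of OPT, the best policy that knows the CTRs and the query sequence.

An **ordinal policy** knows the budgets, $K$ and $r_{max}$, and observes all clicks. For each query it is given the list of bidders and their bids, *sorted by true value*. It is not given the CTRs or the identity of the phrase. It may use randomness and unlimited memory and computation.

This is the position of a budget layer that leaves per-phrase statistics to perfect learners. In particular, BPOL with learners that make no mistakes is an ordinal policy.

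Let $\rho^*(K,C)$ be the supremum of all $\rho$ for which some ordinal policy guarantees $alg\ge\rho\cdot opt-o(N)$. The $o(N)$ term may depend on the market, but not on the budgets or the query sequence.

### 1.2 Ranking versus Measuring

Our main result is that for all $K\ge C\ge1$,

$$\frac12+\frac1{800}\Big(\frac CK\Big)^{2/3}\;\le\;\rho^*(K,C)\;\le\;\frac12+11\Big(\frac CK\Big)^{2/3}.$$

Table 1 places it among the known results.

| Information about the current query | Achievable | Cannot be exceeded |
|---|---|---|
| Values | $1-(1-1/K)^K$ [5] | $1-(1-1/K)^K$ [3] |
| Ranking, previously | $1/2$ [12, 13] | $1-(1-1/K)^K$ [3] |
| Ranking, this paper | $1/2+\Omega(K^{-2/3})$ | $1/2+O(K^{-2/3})$ |

Table 1: Competitive ratios for large budgets and $C=1$.

In Section 3 we prove the impossibility result. We extend it to learners that make mistakes, and to policies that do see the phrase but face phrases with very few clicks. In Section 4 we give an ordinal policy with the matching exponent. The lemmas are proved in Appendices A and B.

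## 2 Related Work

With known values and small bids, the greedy policy has ratio $1/2$ and the optimal ratio is $1-1/e$ [12]. References [3, 5] refine the latter for $K$ bidders per query.

Reference [7] obtains $(1-1/e)\,opt$, less a sublinear regret term, with unknown CTRs, large budgets and one bid per advertiser. It multiplies numerical CTR estimates by budget-dependent discounts, as does the BMIX-T heuristic of [13]. These policies are not ordinal, and our impossibility result does not apply to them. It shows that their numerical estimates cannot be replaced by rankings.

The other barriers at $1/2$ that we know of have different causes. The one in [14] concerns deterministic policies that do not know the budgets, and randomization overcomes it. The one in [10] is computational and concerns submodular valuations. The one in [8] concerns matching with edge arrivals.

Ordinal algorithms have been studied for offline matching [1] and for secretary-type problems [9]. Reference [6] studies withholding from the viewpoint of a single bidder. We know of no bounds for ordinal budgeted allocation beyond those in Table 1.

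Our hard market builds on the random triangular instance of [11, 12], and on the splitting of bidders into groups in [3]. What we add is to overlap many such instances at different stages, behind a cutoff that the ranking does not reveal. Our policy combines the piecewise linear prices of [5] with Blackwell's approachability argument [4] and the importance-weighted estimates of [2].

## 3 Limits of Ordinal Policies

Assume $K\ge35C$, since otherwise the claimed bound exceeds 1. Let $J\ge0$ be the largest integer with $35\cdot8^J\le K/C$, and let $H=4^J$. Since $35^2<11^3$,

$$\frac1{4H}<11\,(C/K)^{2/3}.\tag{1}$$

### 3.1 A Hard Market

Advertisers enter in cohorts. A cohort loses members at random as it ages. The quarter that survives eventually receives enough private queries to nearly exhaust its budgets, so earlier clicks are useful only on advertisers who will leave.

Older cohorts have better ads, but their members are less likely to leave. When a cohort has shrunk from $4H$ to $xH$ members, its ads are good with probability about $(4-x)/3$, and a member will leave with probability $1-1/x$. The product is at most $1/3$, whichever cohort the policy chooses. OPT, in contrast, makes use of almost every query.

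The product is close to $1/3$ only near $x=2$. Elsewhere a cohort can shrink in larger steps, which requires fewer bidders per query. This is the source of the exponent $2/3$.

**Lemma 1** *There are integers $4H=n_1>n_2>\dots>n_{\Lambda+1}=H$ such that each $r_\ell=n_\ell-n_{\ell+1}$ divides $n_\ell$, and*

$$\sum_{\ell=1}^{\Lambda}\frac{n_\ell}{r_\ell}\le35\cdot8^J,\qquad(4H-n_{\ell+1})\Big(1-\frac H{n_\ell}\Big)\le H+1\quad(1\le\ell\le\Lambda).$$

Fix a large integer $T$ and a small $\varepsilon>0$. All bids are 1, and all budgets equal an integer $d$. A *bundle* is a set of $C$ advertisers who always bid together. There are $T$ cohorts, each of $4H$ bundles.

We draw a random query sequence in $T+\Lambda-1$ epochs. Cohort $\tau$ is at *level* $\ell\in\{1,\dots,\Lambda\}$ during epoch $\tau+\ell-1$. It then has $n_\ell$ bundles left, which are split in index order into $r_\ell$ *teams* of equal size.

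An epoch has $3Hd$ queries, each drawn independently as follows.

1. Choose one team uniformly from each occupied level. The advertisers in these teams are the bidders. List them by decreasing level, and by index within a level.
2. Independently choose a *cutoff*, equal to $\ell$ with probability $r_\ell/(3H)$. An ad is *good* if its level is at least the cutoff.
3. The $k$-th ad of the list has CTR $1-\varepsilon+\varepsilon/k$ if it is good, and $\varepsilon/k$ otherwise.

At the end of the epoch, one uniformly random bundle from each team *retires* and never bids again. After the last epoch, each of the $TH$ surviving bundles receives $d$ queries on which it bids alone, with all its ads good.

Values strictly decrease along each list, so the ranking says nothing about the cutoff. By Lemma 1 a list has at most $K$ ads. We create one phrase for each possible pair of a list and a set of good ads. The resulting market is finite and does not depend on $d$.

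### 3.2 Performance Bound for All Ordinal Policies

In the next two lemmas, the expectation is over the random sequence. Lemma 2 holds even if the policy knows the whole market and is told each phrase after serving it.

**Lemma 2** *Every ordinal policy has $\mathbb E[alg]\le Cd\,\big(TH+(T+\Lambda)(H+1+3H\varepsilon)\big)$.*

**Lemma 3** *$\mathbb E[opt]\ge4HTC\,\big((1-\varepsilon)d-\sqrt d\,\big)$.*

**Theorem 1** *Let $K\ge35C$. There is a market with unit bids, at most $K$ ads per phrase and no tied values within a phrase, for which the following holds. For every ordinal policy and every sufficiently large common integer budget $d$, some sequence of $\Theta(d)$ queries has $opt=\Theta(d)$ and*

$$alg\le\Big(\tfrac12+11(C/K)^{2/3}\Big)\,opt.$$

**Proof:** As $T,d\to\infty$ and $\varepsilon\to0$, the quotient of the bounds in Lemmas 2 and 3 tends to $1/2+1/(4H)$. By (1), we can fix $T$ and $\varepsilon$ so that the claimed inequality holds in expectation for all large $d$. It therefore holds for some sequence. Every sequence has the same length $\Theta(d)$, and its final queries alone give $opt\ge(1-\varepsilon)CTHd$. ■

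### 3.3 Consequences for Learning Policies

A *withholding extension* of BPOL works as follows. For each query, a controller selects a subset of the bidders. It may use the entire past, the current ranked list and randomness, but not the identity of the current phrase. The learner for that phrase then chooses the display from the subset.

A *mistake* is a query on which the learner fails to display the $C$ best ads of the subset, or all of them if there are fewer.

**Corollary 1** *Theorem 1 holds for every withholding extension of BPOL, with any learners, once $C$ times the expected number of mistakes is added to its right-hand side.*

**Proof:** The best ads of the subset are determined independently of the cutoff. So the per-query estimate in the proof of Lemma 2 applies to the clicks that those ads would receive. A mistake adds at most $C$ clicks. Now average over sequences as before. ■

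Thus, with learners that make $o(N)$ mistakes, no such controller can replace the $1/2$ of [13] by a larger constant that is valid for all $K$.

Hiding the phrase is unnecessary when phrases yield too few clicks for their CTRs to be measured.

**Corollary 2** *Fix $K\ge35C$ and an integer $R\ge1$. Consider a policy that is given both the phrase and the true ranking, and otherwise learns about CTRs only from clicks. The inequality of Theorem 1 holds for it on instances with unit bids, a fixed set of advertisers and arbitrarily large budgets, in which every phrase is queried $R$ times. In these instances the CTRs are below $1/(RC)$, and the number of phrases grows with the budgets.*

The proof is in Appendix A.

## 4 An Ordinal Policy That Beats One Half

We now show that the exponent in Theorem 1 is correct. Scale money so that $r_{max}=1$.

### 4.1 The Policy

Let $L=\lceil4(K/C)^{1/3}\rceil$, and set

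$$\kappa=1/L^2,\qquad\xi=\kappa/16,\qquad\zeta=\kappa/20,\qquad\eta=\zeta\xi/K^3.$$

For $s=1,\dots,L$ define

$$w_s=2+\kappa\Big(s-\frac{L+1}2+\frac14\Big),\qquad\alpha_s=1-\frac1{w_s},\qquad\delta_s=\frac{\rho}{L\alpha_s},$$

where $\rho$ is chosen so that $\sum_s\delta_s=1$.

Divide each budget into consecutive *slabs* of relative widths $\delta_1,\dots,\delta_L$. Advertiser $i$ is in slab $s(i)=s$ when its spent fraction lies in $[\sum_{j<s}\delta_j,\sum_{j\le s}\delta_j)$. An unbudgeted advertiser stays in slab 1. A depleted advertiser is in slab $L+1$ and is ignored by the policy.

For the current query, number the undepleted bidders $1,\dots,k$ in ranking order. Their unknown values lie in the cone $V=\{v:v_1\ge\dots\ge v_k\ge0\}$. Put $v_{k+1}=0$. A *plan* consists of:

- display probabilities $p\in[\xi/K,1]^k$ with $\sum_ip_i\le C$;
- for each slab $s\le L$, a probability vector $\lambda_s$ on $\{1,\dots,k+1\}$.

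The vector $\lambda_s$ specifies a threshold and the excess of each ad over it, using only positions in the ranking:

$$\theta_s(v)=\sum_j\lambda_{s,j}v_j,\qquad e_{s,i}(v)=\sum_{j>i}\lambda_{s,j}(v_i-v_j).$$

On $V$ both are nonnegative, and $v_i\le\theta_s(v)+e_{s,i}(v)$. We also define

$$\Gamma(v)=\sum_i\frac{p_iv_i}{w_{s(i)}},\qquad\beta(v)=\frac\rho L\sum_{s=1}^L\Big(C\theta_s(v)+\sum_{i:\,s(i)<s}e_{s,i}(v)\Big),$$

$$S_i(v)=\frac\rho L\,e_{s(i),i}(v),\qquad Y_i(v)=S_i(v)-\alpha_{s(i)}p_iv_i.$$

Each of these is linear in $v\in\mathbb R^k$ and affine in the plan.

The expected revenue $p_iv_i$ is split in two. A share $1/w_{s(i)}$ goes into $\Gamma$ and pays the price $\beta$ of the query. That price omits each ad's excess over the threshold of its own slab, which leaves a shortfall $S_i$. The remaining share $\alpha_{s(i)}$ goes toward this shortfall, and $Y_i$ is the unpaid part. The policy records the unpaid parts as debts $D_{i,s}$, initially zero.

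**Policy LEDGER:**

*For each query with at least one undepleted bidder:*

1. *Set $\mu_i=\eta\max(D_{i,s(i)},0)$. Find a plan such that*
$$\Gamma(v)\ge\beta(v)+\zeta v_1+\sum_i\mu_iY_i(v)\quad\text{for all }v\in V.\tag{2}$$
2. *Display a random set of at most $C$ ads with marginal probabilities $p$, for example by systematic sampling.*
3. *Let $X_i$ be the bid of ad $i$ if it was clicked, and 0 otherwise. Set $\hat v_i=X_i/p_i$. For each undepleted bidder, add $Y_i(\hat v)$ to $D_{i,s(i)}$, using the slabs from before the query.*

The cone $V$ is generated by the $k$ vectors $(1,\dots,1,0,\dots,0)$. So Step 1 is a linear program of size polynomial in $K$.

### 4.2 Performance Bound for LEDGER

**Lemma 4** *$2-\kappa/4\le1/\rho\le2-\kappa/8$. Also $15/8\le w_s\le17/8$ and $\delta_s\le3/(2L)$ for all $s$.*

**Lemma 5** *For every $\mu\ge0$ there is a plan satisfying (2).*

Let $v^t$ be the true value vector of query $t$, and let $\beta_t=\beta(v^t)$ under the plan used. We set $\beta_t=0$ if no bidder is undepleted.

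Over the queries on which advertiser $i$ bids while in slab $s\le L$, let $Z_{i,s}$ be the sum of $X_i$, and let $M_{i,s}$ be the sum of $S_i(v^t)-S_i(\hat v^t)$. Writing $x^+=\max(x,0)$, define the potential

$$\Phi=\frac\eta2\sum_{i,s}\big((D_{i,s}^+)^2+M_{i,s}^2\big).$$

**Lemma 6** *At the end of every run,*

$$\rho\cdot opt\le\sum_t\beta_t+\sum_{i,s}\alpha_sZ_{i,s}+\Phi+m(L+1/\eta).$$

**Lemma 7** *Given the past, the expected increase of $\Phi$ on query $t$ is at most $\zeta v_1^t+\sum_i\mu_iY_i(v^t)$.*

**Theorem 2** *Let $K\ge C\ge1$. For every market with at most $K$ ads per phrase, all budgets and every query sequence, the ordinal policy LEDGER has*

$$alg\ge\Big(\tfrac12+\tfrac1{800}(C/K)^{2/3}\Big)\,opt-O(K^5\,m\,r_{max}).$$

**Proof:** Take expectations in Lemma 6. By Lemma 7 and (2), the conditional expected contribution of query $t$ to the first three terms is at most

$$\Gamma(v^t)+\sum_i\alpha_{s(i)}p_iv_i^t=\sum_ip_iv_i^t.$$

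This is the conditional expectation of $\sum_iX_i$. Over the whole run, an advertiser's clicked bids exceed its payments by at most 1. Hence

$$\rho\cdot opt\le alg+m(1+L+1/\eta).$$

By Lemma 4, $\rho\ge1/2+\kappa/32$. Since $L\le5(K/C)^{1/3}$, we have $\kappa\ge(C/K)^{2/3}/25$ and $1/\eta=320K^3L^4=O(K^5)$. ■

Theorems 1 and 2 give the bounds on $\rho^*(K,C)$ stated in Section 1.2.

## 5 Summary and Future Work

We determined how much a budget layer can achieve when it receives rankings rather than values. The best ratio exceeds one half by $\Theta((C/K)^{2/3})$. When there are many more candidates than slots, BPOL's simple treatment of budgets is therefore essentially optimal among ordinal policies in the worst case.

We have not determined the constant in front of $(C/K)^{2/3}$. Our hard market also relies on an advertiser being good for some phrases and poor for others. We do not know the optimal ratio when each advertiser has a single hidden value, and the policy sees only the order of these values and the spent fractions of the budgets.

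## A Proofs for the Hard Market

**Proof of Lemma 1:** Cut the interval $[H,4H]$ at the points $2H\pm2^{J+j}$, $j\ge1$, that lie in it. The *central* piece consists of the points within $2^{J+1}$ of $2H$. Every other piece is one side of a set

$$\{x:2^{J+j}\le|x-2H|\le2^{J+j+1}\},\qquad1\le j\le J.$$

Descend from $4H$ to $H$, in steps of 1 on the central piece and in steps of $4^{j-1}$ on a piece with index $j$. The endpoints of the latter are multiples of $2^{J+j}$, and hence of $4^{j-1}$. So $r_\ell$ divides $n_\ell$.

The central piece has at most $2^{J+2}$ steps, each with $n_\ell/r_\ell\le4^{J+1}$. A piece with index $j$ has $2^{J-j+2}$ steps, each with $n_\ell/r_\ell\le4^{J-j+2}$. Therefore

$$\sum_\ell\frac{n_\ell}{r_\ell}\le16\cdot8^J+2\sum_{j\ge1}8^{J-j+2}=\Big(16+\frac{128}7\Big)8^J\le35\cdot8^J.$$

For the second inequality, write $n=n_\ell$ and $r=r_\ell$. Then

$$(4H-n+r)\Big(1-\frac Hn\Big)=H+\frac{r(n-H)-(n-2H)^2}{n}.$$

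On the central piece $r=1$, so the fraction is below 1. On a piece with index $j$ we have $(n-2H)^2\ge4^{J+j}=4Hr\ge r(n-H)$, so the fraction is at most 0. ■

**Proof of Lemma 2:** The survivors pay at most their total budget, $CdTH$. All other revenue comes from clicks, during the epochs, on advertisers who eventually retire.

Generate the sequence as the policy runs, and fix a query in some epoch. Condition on the past, the current list and the policy's random choices. This determines the display, and the cutoff is independent of it. A displayed ad at level $\ell$ is therefore clicked with probability at most

$$\frac{r_1+\dots+r_\ell}{3H}+\varepsilon=\frac{4H-n_{\ell+1}}{3H}+\varepsilon.$$

The retirements at the end of this and later epochs use fresh randomness. Whether or not the click occurs, the advertiser survives with probability

$$\prod_{j=\ell}^\Lambda\Big(1-\frac{r_j}{n_j}\Big)=\frac H{n_\ell}.$$

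By Lemma 1, the probability that the ad is clicked and its advertiser eventually retires is at most $(H+1)/(3H)+\varepsilon$. The claim follows by summing over at most $C$ ads per query and fewer than $3Hd(T+\Lambda)$ queries. ■

**Proof of Lemma 3:** For each outcome of the draws, OPT does at least as well as the following fixed assignment. On an epoch query whose cutoff $\ell$ is an occupied level, display the bundle that is about to retire from the chosen team at level $\ell$. On a final query, display the only bundle. All displayed ads are good.

Condition on the retirements. A bundle that retires at level $\ell$ is displayed on each of the $3Hd$ queries of that epoch independently, with probability $\frac1{r_\ell}\cdot\frac{r_\ell}{3H}=\frac1{3H}$. A surviving bundle is displayed $d$ times.

In both cases, an advertiser's click count $W$ is a sum of independent indicators with mean in $[(1-\varepsilon)d,d]$. Its variance is at most $d$, so

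$$\mathbb E\min(W,d)\ge\mathbb EW-\mathbb E|W-\mathbb EW|\ge(1-\varepsilon)d-\sqrt d.$$

There are $4HTC$ advertisers. ■

**Proof of Corollary 2:** Let $c=\varepsilon/(RC)$. Replace each query by a block of $R$ consecutive queries for a new phrase, named by the position of the block. Multiply all CTRs by $c$, and set the budgets to $d'=dRc$.

Fix a block in some epoch. The displays that the policy would make if it saw no click in the block are independent of the cutoff. As in Lemma 2, they yield at most $RCc\big((H+1)/(3H)+\varepsilon\big)$ expected clicks on advertisers who eventually retire.

The actual displays agree with these through the first query that has a click. Such a query exists with probability at most $RCc=\varepsilon$, and at most $RCc$ further clicks are expected after it. So Lemma 2 holds with $d'$ in place of $d$ and $2\varepsilon$ in place of $\varepsilon$.

In Lemma 3, assign whole blocks. Then $W$ is a sum of independent terms in $[0,R]$, with mean in $[(1-\varepsilon)d',d']$. Its variance is at most $Rd'$, so $\mathbb E\min(W,d')\ge(1-\varepsilon)d'-\sqrt{Rd'}$. The proof of Theorem 1 now applies. ■

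## B Proofs for LEDGER

**Proof of Lemma 4:** Let $z_s=w_s-2$. Then $|z_s|\le\kappa L/2\le1/8$. The average of $z_s$ is $\kappa/4$, and the average of $z_s^2$ is

$$\kappa^2\Big(\frac1{16}+\frac{L^2-1}{12}\Big)\le\frac\kappa{12}.$$

Now $1/\rho$ is the average of $1/\alpha_s=2-z_s+z_s^2/(1+z_s)$. The last term has average between 0 and $\frac87\cdot\frac\kappa{12}\le\frac\kappa8$, which gives the bounds on $1/\rho$.

Finally, every $\alpha_s$ lies in $[7/15,9/17]$, and so does their harmonic mean $\rho$. Hence $\delta_s\le\frac{135}{119L}\le\frac3{2L}$. ■

**Proof of Lemma 5:** The difference between the two sides of (2) is affine in the plan and linear in $v$. The plans form a compact convex set, and so does $\{v\in V:v_1=1\}$. By the minimax theorem, it suffices to find for each *known* $v\in V$ a plan with

$$Y_i(v)\le0\ \text{ for all }i,\qquad\Gamma(v)\ge\beta(v)+\zeta v_1.$$

*Choice of $p$.* Let $u_i=v_i/w_{s(i)}$. For $g\ge0$ let

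$$q_i(g)=2\delta_{s(i)}\Big(1-\frac{(w_{s(i)}-\kappa)g}{v_i}\Big)^+,$$

with $q_i=0$ if $v_i=0$. By Lemma 4, $q_i\le1$. Choose $g\ge0$ and $p^\circ$ such that:

- $p_i^\circ=1$ if $u_i>g$;
- $p_i^\circ=q_i(g)$ if $u_i<g$;
- $q_i(g)\le p_i^\circ\le1$ if $u_i=g$;
- $\sum_ip_i^\circ\le C$, with equality unless $g=0$.

Such a choice exists. If at most $C$ values are positive, take $g=0$. Otherwise the sum falls from above $C$ to 0 as $g$ grows. It is continuous except at the points $g=u_i$, where the third rule fills the jumps.

Set $p_i=(1-\xi)p_i^\circ+\xi/K$, which satisfies the constraints on a plan. Let

$$G=Cg+\sum_i(u_i-g)^+.$$

Then $G\ge Cg$ and $G\ge u_1\ge8v_1/17$.

*Choice of $\lambda$.* The number $\min\{v_1,(w_s-\kappa)g\}$ lies between two consecutive values $v_j\ge v_{j+1}$. Support $\lambda_s$ on $\{j,j+1\}$ so that $\theta_s(v)$ equals this number. Then

$$\theta_s(v)\le(w_s-\kappa)g,\qquad e_{s,i}(v)=\big(v_i-(w_s-\kappa)g\big)^+.$$

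*The shortfalls.* Since $\rho/L=\alpha_s\delta_s$, we have $S_i(v)=\alpha_{s(i)}v_i\,q_i(g)/2$. Also $p_i\ge p_i^\circ/2\ge q_i(g)/2$. Hence $Y_i(v)\le0$.

*The price.* If $s(i)<s$, then $v_i\le(w_s-\kappa)u_i$, and so $e_{s,i}(v)\le(w_s-\kappa)(u_i-g)^+$. The $s$-th bracket in the definition of $\beta$ is thus at most $(w_s-\kappa)G$. Averaging over $s$ and using Lemma 4,

$$\beta(v)\le\rho\,(2-3\kappa/4)\,G\le\frac{2-3\kappa/4}{2-\kappa/4}\,G\le(1-\kappa/4)G.$$

*The gain.* By the choice of $p^\circ$,

$$\sum_ip_i^\circ u_i=G-\sum_{i:\,u_i<g}q_i(g)(g-u_i).$$

Consider a nonzero term of the last sum, and let $s=s(i)$. It has $(1-\kappa/w_s)g<u_i<g$. Hence $q_i(g)\le2\delta_s\kappa/w_s$ and $g-u_i\le\kappa g/w_s$. By Lemma 4, the term is at most $\kappa^2g/L=\kappa g/L^3$.

Since $L^3\ge64K/C$, these terms total at most $\kappa Cg/64\le\kappa G/64$. Therefore

$$\Gamma(v)\ge(1-\xi)(1-\kappa/64)G\ge(1-\kappa/8)G.$$

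We conclude that $\Gamma(v)-\beta(v)\ge\kappa G/8\ge\kappa v_1/17\ge\zeta v_1$. ■

**Proof of Lemma 6:** Let $v_{i,t}$ be the value of advertiser $i$'s ad on query $t$, or 0 if it has none. Write the expected payment of $i$ to OPT on that query as $y_{i,t}v_{i,t}$, taking $y_{i,t}=0$ when $v_{i,t}=0$. Then $y_{i,t}$ is at most the probability that OPT displays the ad. Hence

$$0\le y_{i,t}\le1,\qquad\sum_iy_{i,t}\le C,\qquad\sum_ty_{i,t}v_{i,t}\le d_i.$$

Fix a run of LEDGER, and let $f_i\in\{1,\dots,L+1\}$ be the final slab of advertiser $i$. Since $opt=\sum_{i,t}y_{i,t}v_{i,t}$,

$$\rho\cdot opt=\sum_i\sum_{s<f_i}\frac\rho L\sum_ty_{i,t}v_{i,t}\;+\;\sum_t\frac\rho L\sum_{s=1}^L\ \sum_{i:\,f_i\le s}y_{i,t}v_{i,t}.\tag{3}$$

*First sum.* If $s<f_i$, advertiser $i$ has passed all of slab $s$. Bids are at most 1, so $Z_{i,s}\ge\delta_sd_i-1$. The term for $(i,s)$ is therefore at most $\alpha_s\delta_sd_i\le\alpha_sZ_{i,s}+1$.

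*Second sum.* Consider a bidder on query $t$ with $f_i\le s\le L$. It is undepleted at that time, and either $s(i)<s$ or $s(i)=f_i=s$. Apply $v_i\le\theta_s+e_{s,i}$ and the first two constraints on $y$. The term for query $t$ is then at most

$$\beta_t+\sum_{i:\,s(i)=f_i}S_i(v^t),$$

where the sum is over undepleted bidders.

For an advertiser with $f_i=s\le L$, the definitions of $D$ and $M$ show that these shortfalls add up over $t$ to

$$\alpha_sZ_{i,s}+D_{i,s}+M_{i,s}.$$

Since $x\le\eta x^2/2+1/(2\eta)$ for every real $x$,

$$D_{i,s}+M_{i,s}\le\frac\eta2\big((D_{i,s}^+)^2+M_{i,s}^2\big)+\frac1\eta.$$

The first sum of (3) used $Z_{i,s}$ only for $s<f_i$, and the second only for $s=f_i$. Adding the two bounds proves the lemma. ■

**Proof of Lemma 7:** Condition on the past, and write $v=v^t$. We have $\mathbb E\hat v=v$. By linearity, $\mathbb EY_i(\hat v)=Y_i(v)$ and $\mathbb ES_i(\hat v)=S_i(v)$.

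The entries of $\hat v$ are nonnegative, so $|e_{s,i}(\hat v)|\le\max_j\hat v_j$. Since $\rho/L+\alpha_s\le1$, both $|S_i(\hat v)|$ and $|Y_i(\hat v)|$ are at most $\max_j\hat v_j$. Also $\mathbb E\hat v_j^2\le v_j/p_j\le Kv_1/\xi$. It follows that

$$\sum_i\mathbb E\,Y_i(\hat v)^2\le\frac{K^3v_1}\xi,\qquad\sum_i\mathbb E\,S_i(\hat v)^2\le\frac{K^3v_1}\xi.$$

For the debts, use $((D+y)^+)^2\le(D^+)^2+2D^+y+y^2$. The increment of $M_{i,s(i)}$ has mean zero and variance at most $\mathbb E\,S_i(\hat v)^2$. The expected increase of $\Phi$ is therefore at most

$$\sum_i\mu_iY_i(v)+\frac{\eta K^3v_1}\xi=\sum_i\mu_iY_i(v)+\zeta v_1.\qquad■$$
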